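# Tuning GQ(λ): Worst-case bounds on the fixed-point error with finite-variance eligibility traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for Maei and Sutton's GQ(λ) algorithm assumes that the eligibility trace has bounded second moments. We ask how accurate the algorithm's fixed-point can be made by tuning λ under this assumption. Suppose there are $n$ features, the option's expected duration is at most $H$, the per-step Rényi divergence between the policies is at most $\Delta$, and the whitened feature vectors have length at most $B\sqrt n$. For $B\ge9$ and $H\min(\Delta,1)\ge400$, the best constant λ magnifies approximation error by $B^{\Theta(nH\Delta)}$ in the worst case. The upper bound needs no bound on the number of states or on their coverage. For $\Delta\ge1$, letting λ depend on the state does not improve this order. We also find the threshold at which coverage helps. If the option visits each state at most $K$ times its behavior frequency and $K\Delta^2\le1/8$, an explicit state-dependent λ has factor at most $\sqrt{3+2K\Delta}$. If $K\Delta^2\ge2000$ and $\Delta\le1$, every finite-variance choice can have factor at least $2^n$.

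## Introduction

An agent that builds its knowledge from experience must predict the results of many courses of action that it seldom carries out. A robot wandering through an office might ask, "If I headed for the door, would I get there?" Such a course of action is an *option*: a target policy together with a termination condition. Learning about it from the data of a different *behavior policy* is off-policy learning.

The GQ(λ) algorithm (Maei and Sutton, 2010) learns linear answers to such questions. Its convergence theorem states that the weights approach the TD(λ) fixed-point provided, among other things, that the trace has bounded second moments and that a certain matrix $A$ is non-singular. The theorem does not say whether this fixed-point is a good answer.

Once the question, the behavior and the features are given, the fixed-point depends only on the function λ, which may vary from state to state. At $\lambda=1$ it is the least-squares approximation, but the trace can have infinite variance (Yu, 2012). At $\lambda=0$ the trace is bounded, but the fixed-point can be arbitrarily inaccurate (Kolter, 2011). Is there always a good choice in between?

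Earlier work leaves this open. On-policy, the error is bounded for every constant λ (Tsitsiklis and Van Roy, 1997). Off-policy, there are instance-dependent bounds involving $A^{-1}$ (Yu and Bertsekas, 2010), and bounds of this kind are optimal for one-step data (Amortila, Jiang, and Szepesvári, 2023). They do not say how well conditioned $A$ can be made. Contraction is restored when λ is close enough to 1 (Bertsekas and Yu, 2009; see also Lim and Lee, 2025), but such λ need not have finite variance. Lower bounds exponential in the horizon or in the dimension are known for offline evaluation (Wang, Foster, and Kakade, 2021; Chen, Scherrer, and Bartlett, 2021; Jia et al., 2024). Those concern sample complexity rather than the bias of an optimally tuned trace.

In this paper we bound the *approximation factor*, the ratio of the fixed-point's root-mean-square error to the best uniform error that the features allow. We call λ *admissible* if its trace has bounded second moments. With the parameters of the abstract, we prove four things.

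1. If $H\Delta\ge1$, some admissible constant λ has factor at most $(4B)^{100nH\Delta}$.
2. If $B\ge9$ and $H\min(\Delta,1)\ge400$, there is a problem on which every admissible constant λ has factor at least $B^{nH\Delta/100}$. Thus the exponent is the *product* of dimension and horizon. For $\Delta\ge1$ the same bound holds for every admissible state-dependent λ.
3. For options that continue with probability at most γ per step, the best factor is 1 when $\gamma^2e^\Delta\le1$. Otherwise it can be exponential in $n$, with $B$ depending only on γ and Δ.
4. Under a coverage bound $K$, and for $\Delta\le1$, a factor independent of $n$ can be guaranteed when $K\Delta^2$ is small and cannot when it is large. On some problems with very small Δ, state-dependent λ is exponentially better, in $n$, than every admissible constant.

These results concern the fixed-point, so they apply to any method that computes it, and they are not lower bounds on all estimators. Later convergence theorems for gradient TD methods dispense with finite variance (Yu, 2017; Mahadevan et al., 2026). On our hard examples, giving it up is the only way for GQ(λ) to reach a useful answer.

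We first fix notation and define the approximation factor. We then prove the upper bound and construct the matching example. The last two technical sections treat coverage.

## Notation and background

Consider a finite Markov decision process with state–action pairs $x=(s,a)$. The behavior policy $b$ is positive, and its state chain is irreducible with stationary distribution $d$. Let $D$ be diagonal with entries $d(s,a)=d(s)b(s,a)$, and put $\|U\|_D^2=U^\top DU$. The data stream starts in stationarity. Logarithms are natural.

An option has policy π and termination function β, and we assume that it terminates with probability one. Its substochastic transition matrix is

$$P(x,x')=\mathbb P(s'\mid x)\,(1-\beta(s'))\,\pi(s',a').$$

A question specifies a reward $r$ and an outcome $z$. With $\bar r(x)=\mathbb E[r_{t+1}+\beta_{t+1}z_{t+1}\mid x_t=x]$, its correct answer is $Q=(I-P)^{-1}\bar r$. Approximate answers have the form $\Phi\theta$, where the rows of Φ are the feature vectors $\phi(x)\in\mathbb R^n$. We assume that $C=\Phi^\top D\Phi$ is non-singular, and write Π for the $D$-orthogonal projection onto the range of Φ.

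Given $\lambda:\mathcal S\to[0,1]$, GQ(λ) uses the trace

$$e_t=\phi_t+(1-\beta_t)\lambda_t\rho_te_{t-1},\qquad \rho_t=\frac{\pi(s_t,a_t)}{b(s_t,a_t)},\qquad e_{-1}=0. \tag{1}$$

The function λ is *admissible* if $\sup_t\mathbb E\|e_t\|^2<\infty$.

Let Λ be diagonal with entry $\lambda(s)$ at $(s,a)$. Let $M$ be the matrix whose column $x$ is $\lim_t\mathbb E[e_t\mathbf 1\{x_t=x\}]$. Taking expectations in (1) gives

$$M=\Phi^\top D+MP\Lambda=\Phi^\top D\sum_{k\ge0}(P\Lambda)^k. \tag{2}$$

The matrix and the fixed-point in Maei and Sutton's Theorem 3 are

$$A=M(I-P)\Phi,\qquad \theta_\lambda=A^{-1}M\bar r. \tag{3}$$

We denote the coordinates of $\theta_\lambda$ by $\theta^{(j)}$. The forward view of (3) comes from the identity

$$M(I-P)=\Phi^\top D(I-P_\lambda),\qquad P_\lambda=(I-P\Lambda)^{-1}P(I-\Lambda). \tag{4}$$

To interpret $P_\lambda$, follow the option from $x$. At each state $s$ reached without terminating, stop and *bootstrap* with probability $1-\lambda(s)$. Then $P_\lambda(x,(s,a))$ is $\pi(s,a)$ times the probability of bootstrapping at $s$. In particular, $P_\lambda$ is substochastic.

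## Approximation factor

A *problem* consists of a decision process, a behavior policy, an option and features. For $\Delta>0$, it belongs to the class $\mathcal P(n,H,\Delta,B)$ if, at all states and pairs,

$$(I-P)^{-1}\mathbf 1\le H\mathbf 1,\qquad \sum_a\frac{\pi(s,a)^2}{b(s,a)}\le e^\Delta,\qquad \phi^\top C^{-1}\phi\le B^2n. \tag{5}$$

The mean of $\phi^\top C^{-1}\phi$ is $n$, so $B\ge1$. Throughout, we use

$$\Delta_1=\min(\Delta,1),\qquad \lambda_*=e^{-\Delta/2},\qquad \eta=1-\lambda_*\ge0.39\,\Delta_1.$$

The approximation factor $\Gamma(\lambda)$ is the least $\Gamma\ge1$ such that, for all $r$ and $z$,

$$\|\Phi\theta_\lambda-Q\|_D\le\Gamma\,\min_\theta\|\Phi\theta-Q\|_\infty. \tag{6}$$

We set $\Gamma(\lambda)=\infty$ if $A$ is singular. Lower bounds on Γ also hold when the $D$-norm is used on the right of (6). An invertible linear change of the features affects neither (5), Γ, nor admissibility.

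If $Q=\Phi\theta+\varepsilon$, then (3) and (4) give

$$\Phi\theta_\lambda-Q=\Phi A^{-1}\Phi^\top D(I-P_\lambda)\varepsilon-\varepsilon. \tag{7}$$

Hence, when $C=I$,

$$\Gamma(\lambda)\le1+2\|A^{-1}\|. \tag{8}$$

For lower bounds, suppose that $C$ is diagonal and that some question has $\|Q\|_\infty\le1$. Taking $\theta=0$ in (6) gives

$$\Gamma(\lambda)\ge\|\Phi\theta_\lambda-Q\|_D\ge\sqrt{C_{nn}}\,\theta^{(n)}-1. \tag{9}$$

Since $\frac23 4^n/\sqrt n\ge2$, it follows that for every $G>0$,

$$C_{nn}\ge\frac4{9n}\ \text{ and }\ \theta^{(n)}\ge(4G)^n\quad\Longrightarrow\quad\Gamma(\lambda)\ge G^n. \tag{10}$$

We need two tests for admissibility. The conditional second moment of $\rho_t$, given $s_t$ and the past, is at most $e^\Delta$. Minkowski's inequality in (1) therefore shows that λ is admissible whenever

$$\max_s\,(1-\beta(s))\lambda(s)<\lambda_*. \tag{11}$$

Conversely, suppose that $x=(s,a)$ has $\phi(x)\ne0$, $\pi(x)=1$ and $b(x)=e^{-\Delta}$, and leads back to $s$ with probability $1-p$. The event $x_0=\dots=x_t=x$ has probability $d(x)((1-p)e^{-\Delta})^t$. On it, $\|e_t\|\ge\|\phi(x)\|((1-\beta(s))\lambda(s)e^\Delta)^t$. So every admissible λ satisfies

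$$(1-\beta(s))\,\lambda(s)\sqrt{1-p}\le\lambda_*. \tag{12}$$

## Upper bound: analytic continuation in λ

At $\lambda=1$ we have $A=C$. This value may be inadmissible, but $\det A$ is analytic in λ, so it cannot be too small on a whole admissible interval. The estimate we use is a minimum-modulus argument of classical type (compare Borwein, Erdélyi, and Kós, 1999), which we prove in full.

**Theorem 1.** *Upper bound for constant traces. Consider a problem in $\mathcal P(n,H,\Delta,B)$ with $H\Delta\ge1$. Every constant $\lambda\in(e^{-\Delta},e^{-\Delta/2})$ is admissible. If λ is drawn uniformly from this interval, then*

$$\mathbb E\log\Gamma(\lambda)\le100\,nH\Delta\log(4B).$$

*In particular, some admissible constant has $A$ non-singular and $\Gamma(\lambda)\le(4B)^{100nH\Delta}$.*

*Proof.* Admissibility follows from (11). We may assume $C=I$.

We first extend $A$ to a complex disk. Put $R=1+1/(2H)$ and $h=(I-P)^{-1}\mathbf 1$. Since $Ph=h-\mathbf 1$ and $h\le H\mathbf 1$, we have $RPh\le h-\frac12\mathbf 1$. Telescoping gives $\sum_k(RP)^k\mathbf 1\le2H\mathbf 1$. Thus

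$$A(\xi)=I-(1-\xi)\Phi^\top D(I-\xi P)^{-1}P\Phi$$

is a rational function with no poles in $|\xi|\le R$. For any matrix $Y$, the Frobenius norm of $\Phi^\top DY$ is at most that of $D^{1/2}Y$, and hence at most the largest row norm of $Y$. Therefore

$$\|A(\xi)\|_F\le\sqrt n\,(1+2HB|1-\xi|). \tag{13}$$

Let $\ell(\xi)=1+H(1-\xi)$. On the disk $\operatorname{Re}\ell\ge\frac12$, so $1\le2|\ell|$ and $|\ell-1|\le|\ell|$. The right side of (13) is then at most $4B|\ell|\sqrt n$. Since $|\det A|\le(\|A\|_F/\sqrt n)^n$, the function

$$F(\xi)=\frac{\det A(\xi)}{(4B\,\ell(\xi))^n}$$

satisfies $|F|\le1$ on the disk, and $F(1)=(4B)^{-n}$.

For real $\lambda\in[0,1]$, $P_\lambda$ is substochastic, so $\|A\|_F\le2B\sqrt n$. By the arithmetic–geometric mean inequality, the largest $n-1$ singular values have product at most $\sqrt e\,(2B)^{n-1}$. Since $\ell(\lambda)\ge1$, the smallest is at least $2|F(\lambda)|$. Now (8) gives

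$$\Gamma(\lambda)\le2/|F(\lambda)|. \tag{14}$$

Next we compare $F(\lambda)$ with $F(1)$. The map $\zeta=(R-\xi)/(R+\xi)$ takes the open disk to the right half-plane. It sends 1 to $\zeta_0=1/(4H+1)$, and $[0,1]$ onto $[\zeta_0,1]$. Let $\alpha_1,\dots,\alpha_m$ be the zeros of $F$ in the half-plane, with multiplicity, and write

$$\log\frac1{|F|}=u(\zeta)+\sum_i\log\frac1{y_i(\zeta)},\qquad y_i(\zeta)=\left|\frac{\zeta-\alpha_i}{\zeta+\bar\alpha_i}\right|. \tag{15}$$

Each $y_i$ equals 1 on the boundary, so the maximum modulus principle shows that the harmonic function $u$ is non-negative. For real $\zeta\ge\zeta_0$, Harnack's inequality gives $u(\zeta)\le(\zeta/\zeta_0)u(\zeta_0)$.

Fix one zero α and its factor $y$. For real $\zeta\ge\zeta_0$,

$$1-y(\zeta)^2=\frac{4\zeta\operatorname{Re}\alpha}{|\zeta+\bar\alpha|^2}\le\frac\zeta{\zeta_0}\bigl(1-y(\zeta_0)^2\bigr)\le\frac{2\zeta}{\zeta_0}\log\frac1{y(\zeta_0)}.$$

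Also $1/y(\zeta)\le1+W$, where $W=2\zeta/|\zeta-\operatorname{Re}\alpha|$. The inequality $\log(1/y)\le(1-y^2)(\frac12+\log(1/y))$, valid for $0<y\le1$, now yields

$$\log\frac1{y(\zeta)}\le\frac\zeta{\zeta_0}\bigl(1+2\log(1+W)\bigr)\log\frac1{y(\zeta_0)}. \tag{16}$$

Finally we average over λ. Since $1/H\le\Delta_1$, we have $\zeta\le R-e^{-\Delta}\le1.5\Delta_1$, and so $\zeta/\zeta_0\le7.5H\Delta_1$. The sampling interval has length $\lambda_*\eta\ge\lambda_*\Delta_1/3$, and $|d\zeta/d\lambda|\ge1/(2R)\ge1/3$. So ζ has density at most $9/(\lambda_*\Delta_1)$, which gives

$$\mathbb P(W\ge w)\le\frac{54}{\lambda_*w},\qquad \mathbb E\log(1+W)\le1+\log\frac{55}{\lambda_*}.$$

Thus $1+2\log(1+W)$ has mean at most $12+\Delta$. Sum the bounds for the terms of (15), and use $\Delta_1(12+\Delta)\le13\Delta$, to obtain

$$\mathbb E\log\frac1{|F(\lambda)|}\le97.5\,H\Delta\log\frac1{|F(1)|}=97.5\,nH\Delta\log(4B).$$

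The result follows from (14). □

## Lower bound: a cascade of corridors

Our example has one corridor for each feature. Along its corridor a feature grows just fast enough to have zero expected TD error, except at the far end. The behavior rarely gets that far, and self-loops prevent any admissible trace from reaching there with appreciable weight. Each corridor then amplifies the error of the previous one.

Features that grow at the inverse discount rate appear in Amortila, Jiang, and Xie (2020), and layered amplification in Wang et al. (2021). Here one construction must work against all admissible functions λ at once.

Fix $\gamma\in(0,1)$, a length $L$, and probabilities $p_0,\dots,p_L\in(0,1]$. The states are $(j,k)$ for $1\le j\le n$ and $0\le k\le L$, together with *goal* and *miss*. We call $(j,0)$ the *head* of block $j$. Set $\beta=1$ at goal and miss, and $\beta=1-\gamma$ elsewhere. There are two actions, *go* and *quit*. The target always chooses go, and the behavior chooses it with probability $e^{-\Delta}$.

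- Under go, the state $(j,k)$ is left with probability $p_k$ and is otherwise unchanged.
- Leaving a head leads to $(j,1)$ or $(j-1,0)$ with equal probability, where $(0,0)$ means goal. Leaving $(j,k)$ with $k\ge1$ leads to $(j,k+1)$, where $(j,L+1)$ means miss.
- At a head, quit has the same effect as go. Elsewhere it *restarts* the process at a uniformly random head. At goal and miss, go also restarts.

Let $r=0$ and let $z$ be the indicator of goal. Then $Q\in[0,1]$ is the probability that the option ends at goal.

Define

$$q_k=1-\gamma(1-p_k),\qquad \omega_k=\frac{q_k}{\gamma p_k},\qquad f_0=1,\qquad f_k=2\omega_0\cdots\omega_{k-1}\quad(k\ge1).$$

Feature $j$ equals 1 on both pairs at $(j,0)$, equals $f_k$ on $((j,k),\text{go})$, and is zero elsewhere. The supports are disjoint, so $C$ is diagonal.

We first compute the stationary distribution. Let $d_j$ be the probability of head $j$, let $d_{jk}$ be that of the pair $((j,k),\text{go})$ for $k\ge1$, and let ν be the restart flow into each head. Balance at the heads reads $p_0d_j=\nu+p_0d_{j+1}/2$, with $d_{n+1}=0$. Hence $\nu\le p_0d_j\le2\nu$. Every other state triggers a restart with probability at least $1-e^{-\Delta}$, so those states have total mass at most $n\nu/(1-e^{-\Delta})$. Together with balance along the corridors, this gives

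$$C_{jj}\ge d_j\ge\frac1n\left(2+\frac{p_0}{1-e^{-\Delta}}\right)^{-1},\qquad d_{jk}=\frac{d_j}2\prod_{i=1}^k\frac{p_{i-1}}{p_i+e^\Delta-1}. \tag{17}$$

Next we compute $A$. By (2), $M$ is non-negative and vanishes on restarting pairs, and its row $j$ vanishes on blocks above $j$. Outside the restarting pairs, column $j$ of $(I-P)\Phi$ has only two non-zero values: $q_Lf_L$ at $((j,L),\text{go})$, and $-\gamma p_0/2$ at head $j+1$. So $A$ is lower triangular.

Within block $j$, write $\lambda_k=\lambda(j,k)$ and

$$c_k=\frac{q_k}{1-\gamma\lambda_k(1-p_k)}\in[q_k,1],\qquad \tau_k=\lambda_kc_k.$$

Let $m_k$ be the sum of row $j$ of $M$ over the pairs at $(j,k)$, and put $Y_k=q_kf_km_k$. Multiplying (2) by $f_k$ gives

$$Y_0=c_0d_j,\qquad Y_k=c_kd_{jk}f_k^2+\tau_kY_{k-1},\qquad A_{jj}=Y_L>0. \tag{18}$$

Now take a row $i>j$, and let $m$ be its sum over the pairs at head $j+1$. In block $j$ this row obeys the same recursion without source terms, starting from $\tau_0\gamma p_0m/2$. Hence

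$$A_{ij}=-\tfrac12\gamma p_0m\,(1-\tau_0\cdots\tau_L)\le0.$$

For $i=j+1$, the factor $\gamma p_0m/2$ equals $Y_0/(2\omega_0)$, evaluated in block $j+1$. Similarly $M\bar r\ge0$, and its first coordinate is at least $Y_0/(2\omega_0)$, evaluated in block 1.

Suppose that $\tau_0\cdots\tau_L\le\frac12$ in every block. With the convention $\theta^{(0)}=1$, forward substitution in (3) gives

$$\theta^{(j)}\ge\frac{Y_0}{4\omega_0Y_L}\,\theta^{(j-1)}>0, \tag{19}$$

where $Y_0$ and $Y_L$ belong to block $j$. By (17) and (18),

$$\frac{Y_L}{Y_0}\le2\sum_{k=0}^L\frac{c_k}{c_0}\,\mu_k\,\tau_{k+1}\cdots\tau_L,\qquad \mu_k=\prod_{i=1}^k\frac{p_{i-1}\omega_{i-1}^2}{p_i+e^\Delta-1}. \tag{20}$$

Two choices of the $p_k$ give the next two theorems.

**Theorem 2.** *Matching lower bound. Let $n\ge1$, $B\ge9$ and $H\Delta_1\ge400$. There is a problem in $\mathcal P(n,H,\Delta,B)$ on which every admissible constant λ satisfies*

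$$\Gamma(\lambda)\ge B^{nH\Delta/100},$$

*and every admissible state-dependent λ satisfies*

$$\Gamma(\lambda)\ge\bigl(\Delta_1B^{H\Delta/100}\bigr)^n.$$

*Proof.* Choose

$$\gamma=1-1/H,\qquad p_k=p=\eta/16,\qquad L=\lfloor(H-1)p\log(B/3)\rfloor.$$

Then $p\ge\Delta_1/42$ and $(H-1)p\ge9.5$, so $L\ge10$. All the $\omega_k$ equal $\omega=1+1/((H-1)p)\le9/8$.

Every feature value is at most $2\omega^L\le2B/3$. Since $p\le(1-e^{-\Delta})/16$, (17) gives $C_{jj}\ge4/(9n)$. This proves the third condition in (5). The first two hold by construction.

Let λ be admissible. By (12), $\gamma\lambda_k\le\lambda_*/\sqrt{1-p}$, and so $\gamma\lambda_k(1-p)\le\lambda_*$. Therefore

$$\tau_k=\frac{\gamma\lambda_kp\,\omega}{1-\gamma\lambda_k(1-p)}\le\frac{\lambda_*\omega}{16\sqrt{1-p}}\le\frac{\lambda_*}8.$$

Because $e^\Delta-1\ge\eta/\lambda_*^2$, the ratio $\sigma=p/(p+e^\Delta-1)$ is at most $\lambda_*^2/16$. So $\mu_k=(\sigma\omega^2)^k\le(\lambda_*/8)^k$. Substituting in (19) and (20),

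$$\frac{\theta^{(j)}}{\theta^{(j-1)}}\ge\frac{(8/\lambda_*)^L}{9(L+1)}\,\min_k\frac{c_0}{c_k}.$$

The minimum is 1 for constant λ, and it is always at least $q_0\ge p\ge\Delta_1/42$. For $L\ge10$ we have $(8/e)^L\ge4\cdot42\cdot9(L+1)$. The ratio is thus at least $4e^{L(1+\Delta/2)}$ for constant λ, and at least $\Delta_1$ times this in general.

Finally, $L\ge\frac{10}{11}(H-1)p\log(B/3)\ge H\eta\log(B)/36$, and $\eta(1+\Delta/2)\ge\Delta/2$. Hence $e^{L(1+\Delta/2)}\ge B^{H\Delta/72}$. Both claims follow from (10). □

In the stated range, Theorems 1 and 2 show that the worst-case factor of the best constant λ is $B^{\Theta(nH\Delta)}$. The same holds for state-dependent λ whenever $\Delta_1\ge B^{-H\Delta/200}$. One question witnesses the bound for all λ, and its true answer is a probability.

The construction also locates exactly where exponential growth begins.

**Theorem 3.** *Exact threshold. Fix $\gamma\in(0,1)$ and $\Delta>0$. Consider problems with $1-\beta\le\gamma$ that satisfy the divergence bound in (5).*

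*(a) If $\gamma^2e^\Delta\le1$, the infimum of Γ over admissible constants is 1 on every such problem.*

*(b) If $\gamma^2e^\Delta>1$, there is a $B=B(\gamma,\Delta)$ such that, for every $n$, some such problem with feature bound $B$ has $\Gamma(\lambda)\ge2^n$ for every admissible state-dependent λ.*

*Proof.* (a) Every constant $\lambda<1$ is admissible by (11). As $\lambda\to1$, the operator applied to ε in (7) tends to $\Pi-I$. Hence $\Gamma(\lambda)\to1$.

(b) Choose $p\in(0,1)$ so that $\bar\lambda=(\gamma^2e^\Delta(1-p))^{-1/2}<1$. Let $L=L_1+L_2$, with $p_k=1$ for $k\le L_1$ and $p_k=p$ afterwards. Then $c_0=1$ and $\omega_0=1/\gamma$.

For $k\le L_1$ we have $\mu_k=(\gamma^2e^\Delta)^{-k}$. For $k>L_1$, (12) gives $\tau_k\le\bar\lambda$, and $\mu_k\le c'\mu_{L_1}$ with $c'$ independent of $L_1$ and $n$. So (20) becomes

$$\frac{Y_L}{Y_0}\le2\bar\lambda^{L_2}\sum_{k\ge0}(\gamma^2e^\Delta)^{-k}+2c'L_2(\gamma^2e^\Delta)^{-L_1}.$$

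Choose $L_2$ large, and then $L_1$ large. This ensures $\tau_0\cdots\tau_L\le\frac12$ and makes the multiplier in (19) as large as we wish, uniformly in $n$ and λ.

By (17), $nC_{jj}$ is bounded below by a positive number depending only on Δ. So (9) gives $\Gamma\ge2^n$ for all $n$ once the multiplier is large enough. The feature values do not depend on $n$, so a single $B$ suffices. □

## A state-dependent trace for covered problems

In the corridor example the option reaches states that the behavior rarely visits. We now ask what a bound on this mismatch provides.

Launch the option from a pair drawn from $d$. Let $V(s)$ be its expected number of subsequent visits to $s$, including a visit at termination. Let $P_\pi$ be the target policy's transition matrix on states. The first state reached has law $d$, so

$$V=d+P_\pi^\top\bigl((1-\beta)V\bigr), \tag{21}$$

with products of functions taken pointwise. Put $g=V/d\ge1$. We say that the problem has *coverage* $K$ if $g\le K$. On-policy with $\beta\equiv1/H$, we have $g\equiv H$.

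For constant β, $g$ is the expected followon trace of emphatic TD (Sutton, Mahmood, and White, 2016). Emphatic methods obtain a contraction by reweighting updates (Hallak et al., 2016), and Chelu et al. (2022) couple such weights with λ. We leave the updates unweighted and choose only λ. Our choice has the form of the local stopping rule of Lovász and Winkler (1995).

**Theorem 4.** *Dimension-free bound. Suppose a problem satisfies the divergence bound in (5) and has coverage $K$, with $K\Delta^2\le1/8$. Then*

$$\lambda(s)=\frac{g(s)}{g(s)+K\Delta} \tag{22}$$

*is admissible and makes $A$ positive definite. For every choice of features and every question,*

$$\|\Phi\theta_\lambda-Q\|_D\le\sqrt{3+2K\Delta}\;\|\Pi Q-Q\|_D.$$

*Proof.* Since $K\ge1$, we have $\Delta\le8^{-1/2}$. Then $\lambda\le1/(1+\Delta)<\lambda_*$, so (11) gives admissibility. Put $c=1/(1+K\Delta)$. From $2\Delta+2K\Delta^2\le1$ we get $\Delta\le c/2$.

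Launch the option from $d$, and stop it at termination or bootstrapping. Its expected visit counts are the unique solution of

$$y=d+P_\pi^\top\bigl((1-\beta)\lambda y\bigr).$$

The function $y=cV+(1-c)d$ satisfies $\lambda y=cV$ by (22), so it is this solution by (21). The probability of bootstrapping at $s$ is therefore

$$(1-\beta(s))(1-\lambda(s))\,y(s)\le(1-c)\,d(s).$$

For any vector $U$, the Jensen and Cauchy–Schwarz inequalities give

$$\|P_\lambda U\|_D^2\le(1-c)\sum_sd(s)\Bigl(\sum_a\pi(s,a)U(s,a)\Bigr)^2\le(1-c)e^\Delta\|U\|_D^2\le e^{-c/2}\|U\|_D^2.$$

So $P_\lambda$ is a contraction, and $A$ is positive definite by (4).

We finish with the usual Pythagorean argument. The error $E=\Phi\theta_\lambda-Q$ satisfies $\Pi E=\Pi P_\lambda E$. Hence

$$\|E\|_D^2\le e^{-c/2}\|E\|_D^2+\|\Pi Q-Q\|_D^2,$$

and $(1-e^{-c/2})^{-1}\le1+2/c=3+2K\Delta$. □

This is useful when time is finely divided, so that $H$ grows while the total divergence $H\Delta$ stays fixed.

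**Corollary.** *Separation of constant and state-dependent traces. Let $B\ge9$, $T=H\Delta\ge400$ and $\Delta\le B^{-T/5}/8$. On the problem constructed for Theorem 2, every admissible constant has $\Gamma\ge B^{nT/100}$, whereas some admissible state-dependent λ has $\Gamma\le2B^{T/10}$.*

*Proof.* The first claim is Theorem 2. For the second we bound $g$.

At the heads, (21) gives $pV(j,0)\le d_j+pV(j+1,0)/2$, with $V(n+1,0)=0$. So $pV(j,0)\le2\max_id_i\le4d_j$. The rest of block $j$ has stationary mass $\frac12e^\Delta d_j\sum_{k=1}^L\sigma^k\le d_j$. Iterating (21) along the corridor then gives $pV(j,k)\le3d_j$ for $k\ge1$.

By (17), each of these corridor states has mass at least $\sigma^Ld_j/2$. Goal has mass $pd_1/2$, and miss has mass $p\sigma^L\sum_jd_j/2$. Applying (21) once more at these two states, we obtain $g\le7\sigma^{-L}/p$ everywhere.

Here $\Delta/42\le p\le\Delta/32$, so $1/\sigma\le85<e^5$ and $L\le T\log(B)/32$. It follows that $g\Delta\le294B^{5T/32}\le B^{T/5}$. Apply Theorem 4 with $K=B^{T/5}/\Delta$. □

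In particular, the factor $\Delta_1$ in Theorem 2 cannot be removed.

## Limits of coverage

The condition on $K\Delta^2$ in Theorem 4 is necessary up to a constant. This is so even when the two policies have the same stationary distribution over states.

**Theorem 5.** *Lower bounds under coverage. Let $n\ge1$. In each case below there is a problem in $\mathcal P(n,H,\Delta,6)$ with coverage $K=H$, in which both policies have the uniform stationary state distribution and every admissible state-dependent λ obeys the stated bound.*

*(a) If $\Delta\le1$ and $K\Delta^2\ge1000$, then $\Gamma(\lambda)\ge(K\Delta^2/1000)^n$.*

*(b) If $\Delta=\log50$ and $H\ge13$, then $\Gamma(\lambda)\ge9^{\,n\lfloor(H-1)/6\rfloor}$.*

*Proof.* Arrange blocks $0,\dots,n$ around a ring. Each has $3L$ ordinary states with $\beta=0$, followed by one state with $\beta=1$. There are $S=(n+1)(3L+1)\le8nL$ states.

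The actions *go* and *twin* advance one place with probability $p$, and otherwise leave the state unchanged. The action *stay* never moves. The behavior takes go, twin and stay with probabilities $b_1=e^{-\Delta}$, $b_2$ and $b_3$. When $b_2=0$, twin is omitted. The target always takes go.

Every action is doubly stochastic, so both stationary state distributions are uniform. The option's expected duration is at most $1+3L/p$. By (21), $g=k/p$ at the $k$th ordinary state of a block, and $g=1+3L$ at its final state. We choose $L=\lfloor(H-1)p/3\rfloor$, so that both the duration and $g$ are at most $H$.

Let $u_1,\dots,u_n$ be the unit vectors, with $u_0=u_{n+1}=0$, and let $f\ge2$. At an ordinary state of block $j$, the feature vector is $fu_j$ for go and $-fu_j$ for twin. For stay it is $u_{j+1}$ on the first third of the block, $u_j$ on the middle third, and zero on the last third. All other features are zero. Thus $C$ is diagonal, with

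$$S\,C_{jj}=L\bigl(3f^2(b_1+b_2)+2b_3\bigr).$$

Both parameter choices below have $f\le4$ and $S\,C_{jj}\ge3.84L$. Hence $C_{jj}\ge4/(9n)$, and $B=6$ is valid.

Let $z=0$, and let $r$ be the indicator of the stay pairs on the first third of block 0. The target never takes stay, so $Q=r$ and $S\,M\bar r=b_3Lu_1$.

Let $\psi(s)$ be the probability that the option, on arriving at $s$, terminates before it bootstraps. Then $\psi=1$ at the end of each block. At ordinary states,

$$\psi(s)=\tau(s)\psi(s+1),\qquad \tau(s)=\frac{\lambda(s)p}{1-\lambda(s)(1-p)}.$$

Put $\psi'(s)=(1-p)\psi(s)+p\psi(s+1)\le\psi(s+1)$. At an ordinary state of block $j$, the row of $P_\lambda\Phi$ is $f(1-\psi(s))u_j^\top$ for stay, and $f(1-\psi'(s))u_j^\top$ for the other actions. By (4), the only non-zero entries of $A$ are given by

$$\begin{aligned}
S\,A_{jj}&=L\bigl(6f^2b_2-(f-2)b_3\bigr)+f^2(b_1-b_2)\sum_{\text{all}}\psi'+fb_3\sum_{\text{middle}}\psi,\\
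S\,A_{j+1,j}&=-fb_3\sum_{\text{first}}(1-\psi),
\end{aligned} \tag{23}$$

where the sums run over the indicated ordinary states of block $j$.

In both cases we will make the first term of $S\,A_{jj}$ vanish, with $b_1\ge b_2$, and show that $\tau\le\frac12$ in blocks $1,\dots,n$. If some $A_{jj}=0$, then $\Gamma=\infty$. Otherwise, with $\theta^{(0)}=1$, forward substitution gives

$$\theta^{(j)}\ge\frac{b_3L}{S\,A_{jj}}\,\theta^{(j-1)}. \tag{24}$$

(a) Take $f=2$, $b_2=0$ and $p=\eta/2$. By (12), $\tau\le p/\eta=\frac12$. Summing geometric series in (23) gives $S\,A_{jj}\le8b_1+2b_3\le8$. Moreover $b_3\ge0.6\Delta$, and $L\ge H\Delta/16$ because $H\Delta\ge1000$. The multiplier in (24) is thus at least $H\Delta^2/250$. Apply (10).

(b) Take $f=4$, $b_1=b_2=1/50$, $b_3=48/50$ and $p=1/2$. By (12), $\lambda\le1/5$, so $\tau\le1/9$. Only the last term of $S\,A_{jj}$ remains, and it is at most $4b_3\sum_{i>L}9^{-i}=b_39^{-L}/2$. Since $L\ge2$, the multiplier in (24) is at least $4\cdot9^L$. Apply (10). □

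The target policy is deterministic in all our examples, so $\rho=0$ for every other action. Letting λ depend on the action as well as the state therefore changes nothing. The state-dependent lower bounds thus also cover the fixed-points of gradient Tree Backup and Retrace (Touati et al., 2018) and of ABQ (Mahmood, Yu, and Sutton, 2017), whenever their traces have bounded second moments.

## Conclusion

For $H\Delta\ge1$, the variance and non-singularity assumptions of GQ(λ) can always be met together, with an error bound that does not depend on the number of states. In the range of Theorem 2 that bound is $B^{\Theta(nH\Delta)}$, and no tuning of a constant λ improves its order. State-dependent λ removes the dependence on $n$ when $K\Delta^2$ is small, and cannot in general when it is large.

Our results have limits. The constants in the upper and lower exponents are far apart. For state-dependent λ the bounds match only when Δ is not exponentially small in $H\Delta$. The rule (22) uses the function $g$, and we have not studied the cost of estimating it. Finally, the lower bounds do not cover emphatic weightings or history-dependent λ (Yu, Mahmood, and Sutton, 2018).

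## References

Amortila, P., Jiang, N., Szepesvári, Cs. (2023). The optimal approximation factors in misspecified off-policy value function estimation. In *International Conference on Machine Learning*.

Amortila, P., Jiang, N., Xie, T. (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075.

Bertsekas, D. P., Yu, H. (2009). Projected equation methods for approximate solution of large linear systems. *Journal of Computational and Applied Mathematics 227*:27–50.

Borwein, P., Erdélyi, T., Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society 79*:22–46.

Chelu, V., Borsa, D., Precup, D., van Hasselt, H. (2022). Selective credit assignment. arXiv:2202.09699.

Chen, L., Scherrer, B., Bartlett, P. L. (2021). Infinite-horizon offline reinforcement learning with linear function approximation: Curse of dimensionality and algorithm. arXiv:2103.09847.

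Hallak, A., Tamar, A., Munos, R., Mannor, S. (2016). Generalized emphatic temporal difference learning: Bias-variance analysis. In *AAAI Conference on Artificial Intelligence*.

Jia, Z., Rakhlin, A., Sekhari, A., Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. In *Conference on Learning Theory*.

Kolter, J. Z. (2011). The fixed points of off-policy TD. In *Advances in Neural Information Processing Systems 24*.

Lim, H.-D., Lee, D. (2025). Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941.

Lovász, L., Winkler, P. (1995). Efficient stopping rules for Markov chains. In *ACM Symposium on Theory of Computing*.

Maei, H. R., Sutton, R. S. (2010). GQ(λ): A general gradient algorithm for temporal-difference prediction learning with eligibility traces. In *Third Conference on Artificial General Intelligence*.

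Mahadevan, V., Chen, C., Liu, S. D., Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Mahmood, A. R., Yu, H., Sutton, R. S. (2017). Multi-step off-policy learning without importance sampling ratios. arXiv:1702.03006.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research 17*.

Touati, A., Bacon, P.-L., Precup, D., Vincent, P. (2018). Convergent Tree Backup and Retrace with function approximation. In *International Conference on Machine Learning*.

Tsitsiklis, J. N., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control 42*:674–690.

Wang, R., Foster, D. P., Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*.

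Yu, H. (2012). Least squares temporal difference methods: An analysis under general conditions. *SIAM Journal on Control and Optimization 50*:3310–3343.

Yu, H. (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

Yu, H., Bertsekas, D. P. (2010). Error bounds for approximations from projected linear equations. *Mathematics of Operations Research 35*:306–329.

Yu, H., Mahmood, A. R., Sutton, R. S. (2018). On generalized Bellman equations and temporal-difference learning. *Journal of Machine Learning Research 19*.
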